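# Sharp worst-case error of nonlinear autocorrelation for separating sources with slowly varying variance

Claude

*Autonomous unpublished manuscript*

**Keywords:** Blind source separation (BSS); Nonlinear autocorrelation; Asymptotic variance; Lower bound

**Abstract.** The FastNA algorithm of Shi and Zhang separates sources by optimizing the nonlinear autocorrelation $E\{G(y(t))G(y(t-\tau))\}$. We determine how far its worst-case accuracy can be improved by choosing $G$ and $\tau$. Our sources are conditionally Gaussian. Their variance $v$ is redrawn at random times and satisfies $Ev=1$, $Ev^{-1}=J$ and $v\ge e^{-2L}$. Fix $J>1$, let the variance vary slowly, and let $L\to\infty$. With the best smooth $G$ for each source, the worst-case asymptotic variance of one-unit FastNA is $(1+o(1))L^2/(4\pi(\sqrt J-1)^2)$. If any smooth function of two time points may replace the product, it is $(1+o(1))L/(4(\sqrt J-1)^2)$. In contrast, an explicit objective on three time points has an error bounded independently of $L$.

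## 1. Introduction

Blind source separation (BSS) estimates unobserved signals from their mixtures. Each method relies on some property of the sources, such as non-Gaussianity [4,6], linear autocorrelation [2], nonstationarity of variance [7,10,13] or nonlinear autocorrelation [14,15]. How well its objective function measures that property determines the accuracy obtained from a given record.

Shi and Zhang [15] introduced FastNA, a fixed-point algorithm for the nonlinear autocorrelation, and showed that its local convergence is at least quadratic. They suggested that the precise form of the nonlinearity $G$ matters little. Later work combined several lags and derived limiting variances for particular criteria [9,11]. Cramér–Rao bounds and large-sample theory are also available for block-based methods [1,8,13]. To our knowledge, the best accuracy attainable over all $G$ has not been determined.

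In this paper we determine it, in the worst case, for sources with slowly varying variance. Let $V/T$ be the asymptotic variance of an interference coefficient after $T$ samples. For a unit-variance source, let $J$ be the mean reciprocal variance, and let $e^{-L}$ be a lower bound on the local standard deviation. For fixed $J>1$ and $L\to\infty$, we obtain the following values for one-unit algorithms.

| Objective function | Worst-case $V$ |
|---|---|
| $G(y(t))G(y(t-\tau))$, best $G$ and $\tau$ | $(1+o(1))\dfrac{L^2}{4\pi(\sqrt J-1)^2}$ |
| $H(y(t),y(t-\tau))$, best $H$ and $\tau$ | $(1+o(1))\dfrac{L}{4(\sqrt J-1)^2}$ |
| $\log(\kappa+y(t)^2+y(t-1)^2+y(t-2)^2)$, $\kappa\to0$ | at most $\dfrac{3J}{(J-1)^2}$ |

For two such sources with known variance profiles, the Cramér–Rao bound is $J/(J^2-1)$ [13]. Thus using only two time points costs a factor of order $L$, and the product form costs a further factor $L/\pi$.

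The first two rows, Theorems 1 and 2, are our main contribution. Several ingredients come from elsewhere. The variance formula follows the usual analysis of one-unit contrasts [5]. The three-point objective is a sliding-window form of the criteria in [10,13], and the special role of three replicates is classical for weighted means [3,12]. Our hardest source adapts the logarithmic cutoff which shows that a point in the plane has zero capacity. The constant $4\pi$ uses the classical inequality $G(0)^2\le\|G\|_2\|G'\|_2$ [16].

## 2. Accuracy of nonlinear autocorrelation in BSS

### 2.1. Source model and objective functions

The data are $\mathbf x(t)=\mathbf A\mathbf s(t)$, where $\mathbf A$ is an invertible $n\times n$ matrix and $n\ge2$. The sources are mutually independent, and each has the form
$$s(t)=\sqrt{v(t)}\,z(t).\tag{1}$$
The $z(t)$ are i.i.d. standard Gaussian. Independently of them, $v(t)$ is a stationary Markov chain that keeps its value with probability $1-\eta$ and is redrawn from a law $\mu$ with probability $\eta\in(0,1)$. The law $\mu$ has mean one and compact support in $(0,\infty)$. Slowly varying variance means $\eta\to0$.

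These sources have zero linear autocorrelation, so they satisfy conditions (a) and (b) of [15, Theorem 1]. Their squares have autocovariance $(1-\eta)^\tau\operatorname{Var}v$.

The parameters may differ between sources. From now on, $s$, $\mu$ and $\eta$ refer to the wanted source $s_1$. Let $\mathcal M(J,L)$ be the set of laws $\mu$ as above with
$$\int v^{-1}d\mu=J,\qquad \operatorname{supp}\mu\subset[e^{-2L},\infty).$$

Let $\tilde{\mathbf x}$ be the whitened data and $y(t)=\mathbf w^{\mathrm T}\tilde{\mathbf x}(t)$, with $\|\mathbf w\|=1$. A *$k$-point objective* is
$$\Psi=E\{H(y(t-\tau_1),\dots,y(t-\tau_k))\},\tag{2}$$
where the lags are distinct. We call a function *admissible* if it is $C^2$ and its second derivatives have at most polynomial growth. All $H$ and $G$ below are admissible. Nonlinear autocorrelation is the case $H(x,y)=G(x)G(y)$ with lags $0$ and $\tau$. We write $g=G'$.

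### 2.2. Learning algorithm and its error

The fixed-point iteration for (2) is
$$\mathbf w\leftarrow\sum_iE\{\partial_iH\;\tilde{\mathbf x}(t-\tau_i)\}-E\{\Delta H\}\mathbf w,\qquad \mathbf w\leftarrow\mathbf w/\|\mathbf w\|,\tag{3}$$
where $\Delta$ is the Laplacian. FastNA [15, Eq. (15)] is (3) for $H=G(x)G(y)$ with the extra term $-E\{g(y(t))g(y(t-\tau))\}(\mathbf C_\tau+\mathbf C_\tau^{\mathrm T})\mathbf w$. Here $\mathbf C_\tau$ is the lagged covariance of $\tilde{\mathbf x}$. In practice all expectations, including those used for whitening, are sample averages.

Let $h$ be the derivative of $\sum_tH(s(t-\tau_1),\dots,s(t-\tau_k))$ with respect to $s(0)$. It is a sum of $k$ terms. With $H$ evaluated on the source, put
$$\lambda=E\{s(0)h\},\qquad S=\lambda-E\{\Delta H\},\qquad V(H)=\frac{E(h-\lambda s(0))^2}{S^2}\le\frac{Eh^2}{S^2}.\tag{4}$$
For FastNA, $S\ne0$ is condition (c) of [15, Theorem 1]. We set $V=\infty$ if $S=0$.

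**Lemma 1.** *Suppose that $S\ne0$. Let $y=\hat{\mathbf p}^{\mathrm T}\mathbf s$ be the output at a fixed point, up to sign, of the sample version of (3), and suppose that $\hat{\mathbf p}\to\mathbf e_1$ in probability. Then $\sqrt T\hat p_j$ converges in law to $N(0,V(H))$ for each $j\ne1$. The same holds for FastNA with $H=G(x)G(y)-\gamma xy$, where $\gamma=E\{g(s(0))g(s(\tau))\}$. If $G$ is even, then $\gamma=0$.*

**Proof.** Regard the sample objective $\hat\Psi$ as a function of $\mathbf p$. Let $\hat{\boldsymbol\Sigma}=\mathbf I+O_p(T^{-1/2})$ be the sample second-moment matrix of $\mathbf s$. A fixed point satisfies
$$\nabla\hat\Psi(\hat{\mathbf p})=\hat\lambda\hat{\boldsymbol\Sigma}\hat{\mathbf p},\qquad \hat{\mathbf p}^{\mathrm T}\hat{\boldsymbol\Sigma}\hat{\mathbf p}=1.$$
By the ergodic theorem, the first two derivatives of $\hat\Psi$ converge locally uniformly, and $\hat\lambda\to\lambda$. Since $s_j$ is white and independent of the other sources, $\partial_j\partial_l\Psi(\mathbf e_1)=E\{\Delta H\}\delta_{jl}$ for $j\ne1$.

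Put $\mathbf d=\hat{\mathbf p}-\mathbf e_1$, and let $h(t)$ be the time shift of $h$. Expanding the $j$th equation gives
$$Sd_j=U_{1j}+o_p(\|\mathbf d\|+T^{-1/2}),\qquad U_{1j}=\frac1T\sum_t(h(t)-\lambda s_1(t))s_j(t).\tag{5}$$
The constraint gives $d_1=O_p(T^{-1/2})+o_p(\|\mathbf d\|)$. Given $s_1$ and the variances of $s_j$, the variable $\sqrt TU_{1j}$ is centered Gaussian, with variance tending to $E(h-\lambda s(0))^2$. Hence $\|\mathbf d\|=O_p(T^{-1/2})$, and (5) gives the limit.

For FastNA, the sample lagged covariance is $O_p(T^{-1/2})$. Replacing its scalar coefficient by the limit $\gamma$ therefore changes the equations by $o_p(T^{-1/2})$. If $G$ is even, then $g$ is odd and $\gamma=0$ by symmetry. □

When $S\ne0$, the source is a nondegenerate critical point of $\Psi$ on the sphere. The inverse function theorem then supplies such fixed points with probability tending to one.

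We next simplify (4) for two-point objectives. The law of $s$ is invariant under time reversal and under a sign change of any sample. Averaging $H$ over sign changes and over the exchange of its arguments therefore preserves $\lambda$ and $S$. By convexity, it does not increase $V$. This averaging turns $G(x)G(y)-\gamma xy$ into the product of the even parts of $G$. For lower bounds we may thus take $H$ symmetric and $G$ even.

For symmetric $H$,
$$h-\lambda s(0)=c(s(0),s(-\tau))+c(s(0),s(\tau)),\qquad c(x,y)=\partial_1H(x,y)-\lambda x/2.\tag{6}$$
For a symmetric density $f$ on the plane, define
$$S_f=2\iint c\,(xf+\partial_xf),\qquad N_f=2\iint c^2f,\qquad I(f)=\iint\frac{(xf+\partial_xf)^2}{f}.$$
The Cauchy–Schwarz inequality gives $S_f^2\le2I(f)N_f$. If $f$ has unit variances, adding a multiple of $x$ to $c$ does not change $S_f$.

Suppose that $f$ is the density of $(s(0),s(\tau))$. Integration by parts gives $S=S_f$. Given $s(0)$ and $v(0)$, the two terms in (6) are i.i.d., so their product has nonnegative mean. Consequently $1/V\le S_f^2/N_f$.

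Let $\phi_v$ be the $N(0,v)$ density, $E_v$ the corresponding expectation, and $f_1=\int\phi_v\,d\mu$. The density of $(s(0),s(\tau))$ is a convex combination of
$$f_{\rm c}(x,y)=\int\phi_v(x)\phi_v(y)\,d\mu\qquad\text{and}\qquad f_{\rm i}(x,y)=f_1(x)f_1(y).$$
These correspond to a common variance and to independent variances. Since $(S,N)\mapsto S^2/N$ is convex, for every $\eta$ and $\tau$ we have
$$\frac1V\le\max\Big\{\frac{S_{f_{\rm c}}^2}{N_{f_{\rm c}}},\,2I(f_{\rm i})\Big\}\le2\max\{I(f_{\rm c}),I(f_{\rm i})\}.\tag{7}$$

Finally, let $c=g(x)G(y)-\beta x$ and $m(v)=E_vG$. Then
$$2vm'(v)=E_v\{xg\}=E_v\{(x^2/v-1)G\},\qquad S_{f_{\rm c}}=4\int(v-1)\,m\,m'\,d\mu.\tag{8}$$

### 2.3. Lower bound analysis

Put
$$V_2=\frac{L}{4(\sqrt J-1)^2},\qquad V_{\rm NA}=\frac{L^2}{4\pi(\sqrt J-1)^2}.$$

**Theorem 1.** *Fix $J>1$. For all sufficiently large $L$ there is a law $\mu_{J,L}\in\mathcal M(J,L)$, supported in $[e^{-2L},2]$, such that the following hold for every $\eta\in(0,1)$ and $\tau\ge1$:*

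*(a) every admissible two-point objective has $V\ge(1-o(1))V_2$;*

*(b) one-unit FastNA with any admissible $G$ has $V\ge(1-o(1))V_{\rm NA}$.*

*The $o(1)$ terms depend only on $J$ and $L$, and tend to zero as $L\to\infty$.*

**Proof.** We write $v=e^{-2\ell}$, $r^2=x^2+y^2$, $R=\sqrt L$ and $f=f_{\rm c}$. Constants $C$ depend only on $J$.

*Step 1: construction.* We spread the reciprocal variance thinly over about $L$ scales. Let $\chi$ be continuous, zero outside $[R,L]$, one on $[2R,L-R]$, and linear on the two remaining intervals. For $a>0$ of order $1/L$, put
$$F(\ell)=\Big(1+a\int_{-\infty}^{\ell}\chi\Big)^2.$$
Let $\mu_1$ be the image of the measure $e^{-2\ell}F'(\ell)\,d\ell$ under $\ell\mapsto v$. Let $\mu=\pi_0\delta_{v_0}+\mu_1$, with $\pi_0$ and $v_0$ chosen to give mass one and mean one. Then
$$\pi_0=1-O(e^{-2R}),\qquad 1\le v_0=1+O(e^{-2R}),\qquad \int|v-1|\,d\mu=O(e^{-2R}).\tag{9}$$
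Also $\int v^{-1}d\mu=(1+a(L-2R))^2+O(e^{-2R})$. By continuity, this equals $J$ for some
$$a=(1+o(1))(\sqrt J-1)/L.$$
This choice defines $\mu_{J,L}$. We have
$$1\le F\le C,\qquad 0\le F'\le2a\sqrt F,\qquad \operatorname{Lip}(F')\le C/(LR).\tag{10}$$

The pair density is given by
$$2\pi f=\frac{\pi_0}{v_0}e^{-r^2/2v_0}+\int e^{-r^2/2v}F'(\ell)\,d\ell.$$
Uniformly in $\xi\ge R/4$, it satisfies
$$2\pi f\ge(1-o(1))F(\xi)\qquad\text{for } r\le2Re^{-\xi}.\tag{11}$$
To see this, keep only the atom and the scales $\ell\le\xi-2\log R$. Their exponential factors are $1-o(1)$, and $F(\xi)-F(\xi-2\log R)=o(1)$.

*Step 2: independent variances.* For $0<v\le v_0$,
$$\phi_v\le\sqrt{v_0/v}\;\phi_{v_0}.\tag{12}$$
We have $xf_1+f_1'=\int(1-1/v)x\phi_v\,d\mu$ and $f_1\ge\pi_0\phi_{v_0}$. Minkowski's inequality in $L^2(1/f_1)$ and (12) give
$$I(f_{\rm i})^{1/2}\le C\int|1-1/v|\,v^{1/4}\,d\mu=O(e^{-R/2}).\tag{13}$$

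*Step 3: proof of (a).* The contribution of the atom to $xf+\partial_xf$ has norm $O(e^{-2R})$ in $L^2(1/f)$. At $r=e^{-\xi}$, the contribution of $\mu_1$ is at most
$$\frac{|x|}{2\pi r^2}\int k_0(\xi-\ell)F'(\ell)\,d\ell,\qquad k_0(u)=e^{-2u}\exp(-e^{-2u}/2),$$
in absolute value. The function $k_0$ is a probability density. By polar coordinates and Jensen's inequality, the squared norm of this contribution is at most
$$\frac12\int F'(\ell)^2\left[\int\frac{k_0(u)\,du}{2\pi f|_{r=e^{-\ell-u}}}\right]d\ell.$$

By (11), the range $e^{-u}\le2R$ contributes at most $(1+o(1))/F(\ell)$ to the bracket. On the remaining range, use
$$2\pi f\ge\tfrac12e^{-r^2/2}\ge\tfrac12\exp(-e^{-2u}/4),$$
which holds because $\ell\ge R$. That range contributes $o(1)$. Hence, by (10),
$$I(f)\le(2+o(1))a^2L.\tag{14}$$
Now (7), (13) and (14) give (a).

*Step 4: estimates for a product.* By (7) and (13), part (b) follows if we prove
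$$S_f^2\le(4\pi+o(1))\,a^2N_f\qquad\text{for } c=g(x)G(y)-\beta x,\tag{15}$$
uniformly over even admissible $G$ and real $\beta$. The idea is that a bound on $N_f$ allows $G$ to respond to only a bounded range of the $L$ scales.

The cases $G=0$ and $c=0$ are trivial. Otherwise, rescale $G$ and $\beta$ so that $N_f=1$. Let $\|\cdot\|$ be the norm of $L^2(\phi_{v_0})$, and put $B=\|G\|$. Write $g=\alpha x+\tilde g$, where $\tilde g$ is orthogonal to $x$ in this space. Since $f\ge\pi_0\phi_{v_0}(x)\phi_{v_0}(y)$,
$$\|\tilde g\|^2B^2+v_0\|\alpha G-\beta\|^2\le1.$$
By (8), $\alpha^2v_0=E_{v_0}\{(x^2/v_0-1)(\alpha G-\beta)\}\le\sqrt2$. Therefore
$$|\alpha|\le C,\qquad\|\tilde g\|\le1/B,\qquad|\beta|\le C(1+B).\tag{16}$$

Put $q(v)=\frac12E_v\{x\tilde g\}$, so that $vm'=q+\alpha v/2$ and $q(v_0)=0$. For $0<v\le v_0$, the Cauchy–Schwarz inequality with (8), (12) and (16) gives
$$|m|+|vm'|\le CBv^{-1/4},\qquad|q|\le Cv^{1/4}/B.\tag{17}$$
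Thus $|vm'|\le C\min\{Bv^{-1/4},v^{1/4}/B\}+Cv$. Integrating against $dv/v$ gives $\int_0^{v_0}|m'|\,dv\le C$. Since $|m(v_0)|\le B$, it follows that
$$|m(v)-m(v_0)|\le C,\qquad|m(v)|\le B+C.\tag{18}$$

Substitute $m'=q/v+\alpha/2$ in (8). Because $\int(v-1)\,d\mu=0$, the term containing $\alpha$ equals $2\alpha\int(v-1)(m-m(v_0))\,d\mu$. This is $O(e^{-2R})$ by (9) and (18). The atom does not contribute to the other term, so
$$S_f=4\int(v-1)\,m\,q\,F'(\ell)\,d\ell+O(e^{-2R}).\tag{19}$$

If $B\ge e^{-R/8}$, then (17) and (18) give $|mq|\le Ce^{R/8-\ell/2}$. Hence $S_f=O(e^{-3R/8})$, and (15) holds.

*Step 5: localization to one scale.* Suppose now that $B<e^{-R/8}$. Write $B^2=e^{-\xi}$, so that $\xi>R/4$, and put $M(\ell)=m(e^{-2\ell})^2$. By (17) and (18),
$$|M'(\ell)|=4|m|\,|vm'|\le Ce^{-|\ell-\xi|/2}\qquad(\ell\ge0).$$
Moreover, $4(v-1)mq=M'+O(v)$, $M(\infty)=G(0)^2$ and $M(0)=O(B^2)$. Using the Lipschitz bound in (10), we obtain from (19)
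$$S_f=\int_0^\infty M'F'\,d\ell+O(e^{-2R})=F'(\xi)G(0)^2+O\Big(\frac1{LR}\Big).\tag{20}$$

It remains to bound $G(0)$. Let $b=Re^{-\xi}=o(1)$, and let $\|\cdot\|_b$ be the Lebesgue $L^2$ norm on $[-b,b]$. Estimate (11) applies on $[-b,b]^2$. By (16), the function $\beta x$ has Lebesgue $L^2$ norm $O(b^2)$ on this square. Thus $N_f=1$ implies
$$\|g\|_b\|G\|_b\le\sqrt{\pi/F(\xi)}+o(1).$$
Since $\|G\|_b^2\le CB^2$, some $u\in[0,b]$ has $G(u)^2\le CB^2/b=C/R$. As $G$ is even,
$$G(0)^2\le G(u)^2+2\int_0^b|gG|\le\frac CR+\|g\|_b\|G\|_b\le\sqrt{\pi/F(\xi)}+o(1).$$
Insert this and $F'(\xi)\le2a\sqrt{F(\xi)}$ in (20). The result is $|S_f|\le(2\sqrt\pi+o(1))a$, which is (15). □

### 2.4. Upper bound analysis

Neither constant in Theorem 1 can be increased.

**Theorem 2.** *Fix $J>1$ and $\tau=1$, and let $L$ be sufficiently large. For every $\mu\in\mathcal M(J,L)$ there are an admissible two-point objective $H$ and an even admissible $G$ such that, for all sufficiently small $\eta$:*

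*(a) $V(H)\le(1+o(1))V_2$;*

*(b) one-unit FastNA with $G$ has $V\le(1+o(1))V_{\rm NA}$.*

*The $o(1)$ terms depend only on $J$ and $L$, and tend to zero as $L\to\infty$.*

**Proof.** The expectations in (4) are polynomials in $\eta$. It therefore suffices to bound $Eh^2/S^2$ at $\eta=0$, where all samples in $h$ share one variance $v=e^{-2\ell}$. Again put $R=\sqrt L$.

Let $K$ be a smooth distribution function with $K(u)\le Ce^{2u}$ and $1-K(u)\le Ce^{-2u}$. Define
$$\Phi(\xi)=1+\int(1/v-1)K(\xi-\ell)\,d\mu.$$
Since $1/v-1\ge-v/4$ and $0\le K\le1$,
$$\Phi\ge\frac34,\qquad\int v^{-1}K(\xi-\ell)\,d\mu\le\Phi(\xi).\tag{21}$$
The tail bounds on $K$, together with $\int v\,d\mu=1$ and $\ell\le L$, give
$$|\Phi(\xi)-1|\le Ce^{2\xi},\qquad|\Phi(\xi)-J|\le Ce^{-2(\xi-L)}.\tag{22}$$

(a) Take $K(u)=\exp(-e^{-2u}/2)$ and $f=f_{\rm c}$. At $r=e^{-\xi}$,
$$2\pi f\le\Phi(\xi),\qquad xf+\partial_xf=-\frac{x\,\Phi'(\xi)}{2\pi r^2}.$$
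Let $\chi_1$ be smooth, one on $[-R,L+R]$, zero outside $[-R-1,L+R+1]$, and monotone on the two remaining intervals. Let $H$ be radial, with $dH/d\xi=\chi_1/\sqrt\Phi$. It is constant near the origin and near infinity, so it is admissible. Polar coordinates and (22) give
$$S=\int\frac{\chi_1\Phi'}{\sqrt\Phi}\,d\xi=-2\int\chi_1'\sqrt\Phi\,d\xi=2(\sqrt J-1)+o(1).$$

The two squared terms in $Eh^2$ add up to
$$E|\nabla H|^2=\int\frac{\chi_1^2}{\Phi}\,2\pi f\,d\xi\le L+2R+2.$$
For the cross term, note that
$$\Big|\int\partial_1H(x,y)\phi_v(y)\,dy\Big|\le\frac C{\sqrt v}\int\frac{|x|\,dy}{x^2+y^2}\le\frac C{\sqrt v}.$$
The cross term is therefore at most $CJ$. Hence $Eh^2\le(1+o(1))L$, which proves (a).

(b) Let $\Gamma$ be smooth, even, compactly supported and nonincreasing on $[0,\infty)$, with $\Gamma(0)=1$. Put $\theta=\int\Gamma^2\int\Gamma'^2$. The function $e^{-|u|}$ has $\theta=1$, so smoothing and truncating it makes $\theta$ as close to one as we wish. Constants may now depend on $\Gamma$.

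Consider $G(x)=\Gamma(e^\xi x)$, and take $K(u)=1-(E\Gamma(e^uz))^2$ with $z$ standard Gaussian. This $K$ has the required tails. Since $m(v)^2=1-K(\xi-\ell)$, formula (8) gives $S=\Phi'(\xi)$.

With $u=\xi-\ell$, bounding the Gaussian density by its maximum gives
$$vE_vg^2\le\min\Big\{Ce^{2u},\frac{e^u\int\Gamma'^2}{\sqrt{2\pi}}\Big\},\qquad E_vG^2\le\min\Big\{1,\frac{e^{-u}\int\Gamma^2}{\sqrt{2\pi}}\Big\}.$$
Also $E_vh^2=2E_vg^2\,(E_vG^2+1-K(u))$. Treating $u\ge0$ and $u<0$ separately, we find
$$vE_vh^2\le\frac\theta\pi K(u)+Ce^{-|u|}.$$
By (21),
$$Eh^2\le\frac\theta\pi\Phi(\xi)+C\rho(\xi),\qquad\rho(\xi)=\int v^{-1}e^{-|\xi-\ell|}\,d\mu,\qquad\int\rho\,d\xi=2J.$$

Let $Z$ be the maximum of $S/\sqrt{Eh^2}$ over $\xi\in[-R,L+R]$. It is positive by (22). On this interval,
$$(2\sqrt\Phi)'\le Z\big(\sqrt{\theta/\pi}+C\sqrt\rho\big).$$
Integrating, and using (22) and the Cauchy–Schwarz inequality, we get
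$$2(\sqrt J-1)-o(1)\le Z\big(\sqrt{\theta/\pi}\,L+C\sqrt L\big).$$
At the maximizing $\xi$ we therefore have $V\le Z^{-2}\le(\theta+o(1))V_{\rm NA}$, uniformly in $\mu$. Letting $\theta\to1$ sufficiently slowly proves (b). □

A third time point removes the dependence on $L$.

**Theorem 3.** *Let $k\ge3$, $\delta>0$ and $\mu\in\mathcal M(J,L)$. On $k$ consecutive time points, take*
$$H=\tfrac12\log\big(\delta e^{-2L}+x_1^2+\dots+x_k^2\big).$$
*Let $X$ be chi-squared with $k$ degrees of freedom, and put $Q_0=(1-\eta)^{k-1}J\,(k-2)E(\delta+X)^{-1}$. If $Q_0>1$, then the population iteration (3) converges locally to the source, up to sign and at least quadratically, and*
$$V(H)\le\frac k{k-2}\,\frac{Q_0}{(Q_0-1)^2}.$$
*The number $Q_0$ does not depend on $L$, and it tends to $J$ as $\eta,\delta\to0$.*

**Proof.** Write $\kappa=\delta e^{-2L}$, $r^2=\sum x_i^2$ and $Q=(k-2)E(\kappa+r^2)^{-1}$. We have
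$$\Delta H=\frac{k\kappa+(k-2)r^2}{(\kappa+r^2)^2}\ge\frac{k-2}{\kappa+r^2},\qquad|\nabla H|^2\le\frac1{\kappa+r^2},\qquad\lambda=E\frac{r^2}{\kappa+r^2}\le1.$$
Thus $-S\ge Q-1$ and $Eh^2\le kE|\nabla H|^2\le kQ/(k-2)$.

With probability $(1-\eta)^{k-1}$ the window contains no redraw. In that case $r^2=vX$ and $\kappa\le\delta v$, so $Q\ge Q_0$. The bound on $V$ follows because $Q/(Q-1)^2$ decreases for $Q>1$. The limit of $Q_0$ follows from $EX^{-1}=1/(k-2)$.

In source coordinates, the $j$th component of the update is the smooth function $\partial_j\Psi(\mathbf p)-E\{\Delta H\}p_j$. For $j\ne1$, it vanishes at $\mathbf e_1$ together with its gradient, by the Hessian formula in Lemma 1. For $j=1$, it equals $S\ne0$ there. This gives quadratic convergence. □

## 3. Further results

### 3.1. Results on perturbed signals

The source in Theorem 1 is close to Gaussian noise. However, an unbounded gap between two and three time points occurs near every variance law, including laws with strong square autocorrelation.

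**Corollary 1.** *Let $\mu_0$ be a variance law as in Section 2.1, let $J_0=\int v^{-1}d\mu_0$, and let $0<\varepsilon<1$. There is a variance law within total variation distance $\varepsilon$ of $\mu_0$ with the following property for all $\eta\le1/2$. Every admissible two-point objective has $V\ge1/(2J_0-2+\varepsilon)$, while some three-point objective has $V\le\varepsilon$.*

**Proof.** Take $\mu=(1-\varepsilon)\mu_0+\varepsilon\mu_{J,L}$. Since $\int v^{-1}d\mu\ge\varepsilon J$, we can fix $J$ so large that Theorem 3, with $k=3$ and $\delta=1$, gives $V\le\varepsilon$ for all large $L$.

Both $I(f_{\rm c})$ and $I(f_{\rm i})=\int(xf_1+f_1')^2/f_1$ are convex in $\mu$. They equal $v-2+1/v$ at a point mass, so they are at most $J_0-1$ at $\mu_0$. At $\mu_{J,L}$ they tend to zero as $L\to\infty$, by (13) and (14). Now apply (7). □

In particular, $\mu_0=\delta_1$ gives a source on which every admissible $G$ and every lag have $V\ge1/\varepsilon$, while three time points give $V\le\varepsilon$.

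### 3.2. Results on several lags

Combining a fixed number of lags does not change the orders of growth.

**Corollary 2.** *For $\mu_{J,L}$, every sum of admissible two-point objectives at $P$ distinct positive lags satisfies $\liminf_{\eta\to0}V\ge(1-o(1))V_2/P$. For a weighted sum of nonlinear autocorrelations with a common $G$, the bound is $(1-o(1))V_{\rm NA}/P$.*

**Proof.** Symmetrize each summand as in Section 2.2. Then $h-\lambda s(0)$ is a sum of $2P$ terms $c_i(s(0),s(t_i))$ at distinct nonzero times. If this sum vanishes identically, then $S=0$ for every $\eta$, and there is nothing to prove.

Otherwise pass to $\eta=0$, where the $s(t_i)$ are i.i.d. given $v$. Averaging over their permutations replaces each $c_i$ by the mean $c$ of these functions. This preserves $S=PS_{f_{\rm c}}$ and does not increase the numerator in (4). The cross terms are then nonnegative, so the numerator is at least $PN_{f_{\rm c}}$. Hence $1/V\le PS_{f_{\rm c}}^2/N_{f_{\rm c}}$.

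Now apply (14). With a common $G$, the function $c$ is a linear combination of $g(x)G(y)$ and $x$, so (15) applies as well. □

## 4. Concluding remarks

For the sources (1) with slowly varying variance, we have found the worst-case accuracy of optimally tuned one-unit FastNA, including the leading constant. Suitably scaled and smoothed versions of $e^{-|u|}$ attain it. No choice of nonlinearity or lag avoids the factor $L^2$. Giving up the product form reduces this factor to order $L$, and a third time point removes it at the same order of cost per iteration.

The results are local and asymptotic, with $T\to\infty$ taken first. The hardest sources are quiet only rarely, and $L$ is the logarithm of a dynamic range. We therefore make no claim about the size of the gap in short records. The objectives in Theorem 2 are chosen with knowledge of $\mu$, whereas the objective in Theorem 3 needs only a lower bound on the variance. The sign-randomized autoregressive test signals of [15] lie outside model (1) and are not treated here.
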